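# A Short Convergence Proof for Structured SUMCOR Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— Kanatsoulis, Fu, Sidiropoulos and Hong introduced a penalty-dual decomposition algorithm, `PDD-GCCA`, for regularized sum-of-correlations (SUMCOR) generalized canonical correlation analysis (GCCA). Their main theorem asserts that all its limit points are Karush-Kuhn-Tucker (KKT) points. In this work, we show that the assertion is false as printed, and we give a short proof of a corrected version. When the inner tolerance is scaled by the penalty parameter, a limit point is a KKT point if and only if its reduced-dimension views have full column rank. The proof reads the multipliers off the SVD that the algorithm computes, and bounds them by inverting one small matrix. We also give three settings in which every limit point is a KKT point. Explicit examples show that neither the scaling nor the rank condition can be dropped, and that nonnegativity constraints cannot be covered in general.

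*Index Terms*— Multiview CCA, SUMCOR, penalty-dual decomposition, orthogonality constraints, KKT conditions

## I. INTRODUCTION

Canonical correlation analysis [1] finds strongly correlated low-dimensional representations of two views of a data set. Its SUMCOR extension [2] handles several views by adding up their pairwise correlations. To solve large SUMCOR problems with regularizers, Kanatsoulis et al. [3] designed `PDD-GCCA`, an instance of the penalty-dual decomposition (PDD) method of Shi and Hong [4].

The main theorem of [3] is its Proposition 2. It claims that if the inner tolerance $\epsilon^{(r)}$ and the feasibility threshold $\eta^{(r)}$ tend to zero, then all limit points are KKT points. The argument has three layers: convergence of the inner loop, a Jacobian computation meant to verify Robinson's condition, and the general PDD theorem [4, Theorem 3.1].

The claim has counterexamples, so it cannot be proved as printed. Our aim is a simple proof of the statement that does hold.

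**Contributions** Our results are the following.

• **A Short Proof.** We characterize the limit points that are KKT points (Proposition 1). The proof uses only the last update of each inner loop. It needs no convergence theory for that loop, no Jacobian, and no general PDD theorem. It covers every real-valued regularizer named in [3], with no assumption on the rank of the data or on boundedness of the iterates.

• **The Original Conclusion.** All limit points are KKT points if the penalty parameter stays bounded, in which case the tolerances of [3] suffice. The same holds under a standard restart rule, or under an explicit initialization (Corollary 1).

• **Counterexamples.** The algorithm can converge to an infeasible point or, with unscaled tolerances, to a feasible non-stationary point. Under nonnegativity constraints, it can fail even after both corrections.

## II. BACKGROUND

### A. Structured GCCA

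Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be the views. Structured SUMCOR seeks $Q_i\in\mathbb R^{M_i\times K}$ solving

$$\min_{Q}\ -\sum_{i}\sum_{j\ne i}\mathrm{Tr}\big(Q_i^TX_i^TX_jQ_j\big)+\sum_i h_i(Q_i)\quad\text{s.t.}\quad Q_i^TX_i^TX_iQ_i=I_K\ \ \forall i. \tag{1}$$

For regularizers $r_i$ with weights $\lambda_i$, the choice $h_i=\lambda_ir_i$ gives Problem (3) of [3]. The choice $h_i=2\lambda_ir_i$ gives a problem with the same KKT points as its Problem (10).

A feasible $Q$ is a *KKT point* if there are symmetric $K\times K$ matrices $S_i$ with

$$0\in\partial h_i(Q_i)-2X_i^T\sum_{j\ne i}X_jQ_j+X_i^TX_iQ_iS_i\quad\forall i. \tag{2}$$

Here $\partial$ is the Clarke subdifferential, which is the usual subdifferential for convex functions. For a locally Lipschitz function, it contains $0$ at a minimizer, obeys the sum rule when a smooth term is added, has a closed graph, and is bounded by the local Lipschitz constant [5, Ch. 2].

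Throughout, $\|\cdot\|$ is the Frobenius norm and $\dagger$ is the pseudoinverse. A symbol without its view index denotes the stack over all views.

### B. Challenges and Prior Art

The PDD theorem [4, Theorem 3.1] requires a vanishing stationarity residual and Robinson's condition at the limit point. Neither is automatic here. The inner loop of [3] tests the length of a step, which can be short merely because the penalty is large. Also, Robinson's condition can fail at the iterates, contrary to [3, Proposition 1].

The plan of bounding approximate multipliers and passing to the limit is classical, and our $Z_i$ below is the "virtual multiplier" of [4]. In [4] and in Lu and Zhang [6], the bound comes from Robinson's condition. The restart rule in Corollary 1 is adapted from [6].

Our direct bound is closest to the work of Gao, Liu and Yuan [7]. They use a closed form for the multiplier of an orthogonality constraint. For smooth problems and a large penalty, they show that full-rank stationary points of their augmented Lagrangian are feasible.

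Related guarantees exist for other augmented Lagrangian methods with orthogonality constraints [8], [9], and for ADMM with a large fixed penalty [10]. The general analysis in [11] notes that limit points may be infeasible, and works with multiplier estimates that are bounded by design. `PDD-GCCA` has no such safeguard, so we must prove that its dual variables are bounded.

## III. THE PDD-GCCA ALGORITHM

The algorithm keeps matrices $G_i\in\mathbb R^{L\times K}$ with orthonormal columns, dual variables $Y_i\in\mathbb R^{L\times K}$, and a penalty $\rho>0$. Write

$$R_i=X_iQ_i-G_i,\qquad Z_i=Y_i+\rho R_i,\qquad B_i=\sum_{j\ne i}X_jQ_j .$$

The augmented Lagrangian is

$$\mathcal L=F+\frac\rho2\Big\|R+\frac Y\rho\Big\|^2,\qquad F=\frac12\sum_i\sum_{j\ne i}\|X_iQ_i-G_j\|^2+\sum_ih_i(Q_i). \tag{3}$$

The gradient of its smooth part with respect to $Q_i$ is

$$\nabla_i(Q,G)=X_i^T\Big(Z_i+\sum_{j\ne i}(X_iQ_i-G_j)\Big). \tag{4}$$

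A *sweep* with step size $\alpha>0$ maps $(\hat Q,\hat G)$ to $(Q,G)$ by

$$Q_i\in\arg\min_{P}\ h_i(P)+\frac1{2\alpha}\big\|P-\hat Q_i+\alpha\nabla_i(\hat Q,\hat G)\big\|^2, \tag{5a}$$

$$G_i=U_iV_i^T,\quad\text{where } U_i\Sigma_iV_i^T \text{ is a thin SVD of } W_i=B_i+\rho X_iQ_i+Y_i. \tag{5b}$$

Iteration $r$ calls the `sub-solver` with parameters $Y^{(r)},\rho^{(r)},\alpha^{(r)}$. Starting from the current point, the `sub-solver` repeats sweeps until

$$\max\big(\|Q-\hat Q\|_\infty,\ \|G-\hat G\|_\infty\big)\le\epsilon^{(r)}, \tag{6}$$

and returns $(Q^{(r+1)},G^{(r+1)})=(Q,G)$. For a fixed $c\in(0,1)$, one of two steps follows:

- *Dual step*, if $\|R\|^2\le\eta^{(r)}$: set $Y^{(r+1)}=Z$ and $\rho^{(r+1)}=\rho^{(r)}$.
- *Penalty step*, otherwise: set $Y^{(r+1)}=Y^{(r)}$ and $\rho^{(r+1)}=\rho^{(r)}/c$.

These are Algorithms 1 and 2 of [3], with evident misprints resolved as its text intends. The penalty increases, and the proximal step is weighted by its step size. The `sub-solver` tests (6) before overwriting the old iterate, and returns the new one.

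## IV. CONVERGENCE ANALYSIS

As in [3, Proposition 2], we consider an infinite sequence produced by the algorithm. The initialization is arbitrary. We make two assumptions.

**(A1)** Each $h_i$ is real-valued and locally Lipschitz. In addition, either $h_i(P)=g_i(P)+\frac12\|D_iP\|^2$ for a globally Lipschitz $g_i$ and a matrix $D_i$, or the sequence $\{Q_i^{(r)}\}$ is bounded.

**(A2)** $\eta^{(r)}\to0$ and $\big(\rho^{(r)}+1/\alpha^{(r)}\big)\epsilon^{(r)}\to0$.

The first alternative in (A1) includes the zero, $\ell_1$, $\ell_{2,1}$, elastic net and quadratic smoothness regularizers. Convexity is not required. For the usual step sizes, of order $1/\rho$, the tolerance condition reads $\rho^{(r)}\epsilon^{(r)}\to0$. The user can enforce it, since $\rho^{(r)}$ is known before the call.

Below, $Q,G$ denote the output of call $r$, and $Y,\rho,\alpha$ its parameters. We first record what the last sweep gives.

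**Lemma 1** *There are symmetric matrices $\Lambda_i$ and subgradients $\Xi_i\in\partial h_i(Q_i)$, depending on $r$, such that*

$$Z_i+B_i=G_i\Lambda_i, \tag{7}$$

$$\Xi_i+X_i^T\Big(Z_i+\sum_{j\ne i}(X_iQ_i-G_j)\Big)\to0\quad\text{as } r\to\infty. \tag{8}$$

*Proof:* By (5b), $Z_i+B_i=W_i-\rho G_i=G_i(V_i\Sigma_iV_i^T-\rho I_K)$, which is (7). By (5a), the matrix $\Xi_i=(\hat Q_i-Q_i)/\alpha-\nabla_i(\hat Q,\hat G)$ lies in $\partial h_i(Q_i)$. The left side of (8) then equals

$$(\hat Q_i-Q_i)/\alpha+\nabla_i(Q,G)-\nabla_i(\hat Q,\hat G).$$

Here $Y_i$ cancels, so by (6) this is $O\big((1/\alpha+\rho+1)\epsilon^{(r)}\big)$. It tends to zero by (A2), since $\rho\ge\rho^{(0)}$. ∎

The next lemma replaces Robinson's condition.

**Lemma 2** *Along any subsequence on which all $X_jQ_j$ are bounded:*

*(i) $\Xi_i$ and $X_i^TZ_i$ are bounded;*

*(ii) if $(X_iQ_i)^TG_i$ tends to an invertible matrix, then $\Lambda_i$ and $Z_i$ are bounded.*

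*Proof:* (i) By (8), it suffices to bound $\Xi_i$. This is immediate if $h_i$ is globally Lipschitz or $Q_i$ is bounded.

In the remaining case, $\Xi_i=D_i^TD_iQ_i+O(1)$. Let $N$ be the orthogonal projector onto $\ker X_i$, and let $C=D_iN$. The matrix $Q_i-NQ_i=X_i^\dagger X_iQ_i$ is bounded, and (8) gives $N\Xi_i\to0$. Hence $C^TCQ_i$ is bounded, and so is $CQ_i=(C^T)^\dagger C^TCQ_i$. Thus $D_iQ_i$ and $\Xi_i$ are bounded.

(ii) Multiplying (7) by $(X_iQ_i)^T$ gives

$$\big[(X_iQ_i)^TG_i\big]\Lambda_i=(X_i^\dagger X_iQ_i)^T\,X_i^TZ_i+(X_iQ_i)^TB_i .$$

The right side is bounded by (i). So $\Lambda_i$ is bounded, and then $Z_i$ is bounded by (7). ∎

We can now prove the main result.

**Proposition 1** *Assume (A1) and (A2), and let $Q^\star$ be a limit point of $\{Q^{(r)}\}$. Then $Q^\star$ is a KKT point of Problem (1) if and only if every $X_iQ_i^\star$ has rank $K$.*

*Proof:* A KKT point is feasible, so the rank condition is necessary. We prove sufficiency in three steps.

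*Step 1: the dual variables are bounded.* This is clear if there are finitely many dual steps. Otherwise $R\to0$ along the dual steps. Along them, $X_iQ_i=G_i+R_i$ is bounded and $(X_iQ_i)^TG_i\to I_K$, so $Z$ is bounded by Lemma 2. Every $Y^{(r)}$ is either $Y^{(0)}$ or one of these $Z$.

*Step 2: feasibility.* Restrict to a subsequence on which $Q\to Q^\star$. If there are finitely many penalty steps, then $R\to0$. Otherwise $\rho\to\infty$, and we use

$$R_i=(Z_i-Y_i)/\rho. \tag{9}$$

By Step 1 and Lemma 2(i), we get $X_i^TR_i\to0$ in both cases. Therefore

$$(X_iQ_i)^TG_i=(X_iQ_i)^TX_iQ_i-Q_i^TX_i^TR_i\ \to\ (X_iQ_i^\star)^TX_iQ_i^\star .$$

The limit is invertible by the rank condition, so $\Lambda_i$ and $Z_i$ are bounded by Lemma 2(ii). Using (9) again, $R\to0$ in both cases. Thus $G_i\to X_iQ_i^\star$, and $Q^\star$ is feasible.

*Step 3: stationarity.* On a further subsequence, $\Lambda_i\to\Lambda_i^\star$ and $\Xi_i\to\Xi_i^\star\in\partial h_i(Q_i^\star)$. Substitute $Z_i=G_i\Lambda_i-B_i$ into (8) and take the limit. This gives (2) with the symmetric matrix $S_i=\Lambda_i^\star+(I-1)I_K$. ∎

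**Remark** The rank condition is equivalent to the hypothesis that the route through [4] needs. For the constraints $X_iQ_i=G_i$ and $G_i^TG_i=I_K$, Robinson's condition means linear independence of the gradients. A combination with coefficients $T_i$ and symmetric $S_i/2$ vanishes exactly when $X_i^TT_i=0$ and $T_i=G_iS_i$. So the condition holds exactly when every $X_i^TG_i$ has rank $K$; otherwise take $S_i=vv^T$ for a null vector $v$. The first part of Step 2 gives $X_i^TG_i^\star=X_i^TX_iQ_i^\star$ at every limit point $(Q^\star,G^\star)$, and this matrix has the same rank as $X_iQ_i^\star$.

It remains to say when rank loss cannot occur. The next lemma, proved in the Appendix, gives one sufficient condition.

**Lemma 3** *Let each $h_i$ be lower semicontinuous with values in $[0,\infty]$. Suppose that $\epsilon^{(r)}>0$ and*

$$\alpha^{(r)}\big(\rho^{(r)}+I-1\big)\max_i\|X_i\|_2^2<1\quad\forall r. \tag{10}$$

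*Start from $Y^{(0)}=0$ and a point with $R=0$ and $F=F_0<\infty$. Assume that*

$$\gamma:=\sqrt{2F_0/\rho^{(0)}}+2\sum_r\sqrt{\eta^{(r)}}<1 .$$

*Then every call of the `sub-solver` terminates, every $W_i$ has rank $K$, and $\|R\|\le\gamma$ throughout.*

**Corollary 1** *Under (A1) and (A2), every limit point is a KKT point in each of the following cases.*

*(a) The penalty $\rho^{(r)}$ stays bounded.*

*(b) All $h_i\ge0$, and each call returns a value of $\mathcal L$ no larger than its value at a fixed point $(\bar Q,\bar G)$ with $R=0$.*

*(c) The hypotheses of Lemma 3 hold.*

*Proof:* We check the rank condition. In case (a), $R\to0$. In case (b), we may assume $\rho\to\infty$. Since $F\ge0$,

$$\|R+Y/\rho\|^2\le2F(\bar Q,\bar G)/\rho+\|Y\|^2/\rho^2,$$

and Step 1 gives $R\to0$. In case (c), the singular values of $X_iQ_i=G_i+R_i$ are at least $1-\gamma$. ∎

In case (a), if $\alpha$ is constant or a function of $\rho$, then (A2) is exactly the hypothesis $\epsilon^{(r)},\eta^{(r)}\to0$ of [3]. Case (b) is enforced by starting each call from the better of the current point and $(\bar Q,\bar G)$, because sweeps satisfying (10) do not increase $\mathcal L$ (see the Appendix). Such restarts do not affect Proposition 1, whose proof never uses the starting point of a call.

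## V. COUNTEREXAMPLES

All examples have $I=2$, $Y^{(0)}=0$ and a feasible start. Every $W_i$ has rank $K$, so (5b) involves no tie-breaking. The same arguments apply to centered data, obtained by multiplying both views on the left by a matrix with orthonormal zero-mean columns.

In the first two examples, $K=1$, $\rho^{(0)}=2$ and $\alpha=1/(1+\rho)$. While $Y=0$, step (5a) then applies the proximal map of $\alpha h_i$ to

$$X_i^T(\hat G_j+\rho\hat G_i)/(1+\rho),\qquad j\ne i .$$

### A. Loss of Rank

Let $X_1=e_1$ and $X_2=e_2$ in $\mathbb R^2$, with $h_1(q)=3|q|$ and $h_2=0$. Start from $Q_i=1$ and $G_i=e_i$. Take any $\epsilon^{(r)}\ge0$ and any $\eta^{(r)}<1$.

The first sweep soft-thresholds $2/3$ at level $1$ in the first view. It gives $Q_1=0$, $Q_2=2/3$ and $G_1=G_2=e_2$. Every later sweep, for any $\rho>0$, gives

$$Q_1=0,\qquad Q_2=1,\qquad G_1=G_2=e_2 .$$

Since $\|R_1\|=1$ after each sweep, no dual step occurs. The limit $Q^\star=(0,1)$ is infeasible.

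This refutes [3, Proposition 2], even with $\epsilon^{(r)}=0$. As $X_1^TG_1=0$, the Remark shows that it also refutes [3, Proposition 1]. The failure persists if the penalty update and the proximal step of [3] are read literally.

### B. Unscaled Tolerances

Let $X_1=X_2=I_2$ and $h_1=h_2=0$. Suppose that $\hat G_{1,2}=(\cos\theta,\pm\sin\theta)^T$, and put $\kappa=(\rho-1)/(\rho+1)$. One sweep gives

$$Q_{1,2}=(\cos\theta,\pm\kappa\sin\theta)^T,\qquad G_{1,2}=(\cos\theta',\pm\sin\theta')^T,\qquad\tan\theta'=\kappa^2\tan\theta .$$

Start from $\theta=\pi/4$ and $Q_i=G_i$, and perform one sweep for each $\rho^{(r)}=2c^{-r}$. Let $\epsilon^{(r)}$ be the left side of (6) for that sweep, and let $\eta^{(r)}=\|R\|^2/2$ after it. Note that $R\ne0$, because $\|Q_i\|<1$. With these parameters, the algorithm takes only penalty steps and produces exactly this sequence. Moreover, $\epsilon^{(r)}=O(1/\rho^{(r)})$ and $\eta^{(r)}\to0$.

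Since $\sum_r(1-\kappa^{(r)})<\infty$, the angles decrease to some $\theta^\star\in(0,\pi/4)$. The limit $Q^\star_{1,2}=(\cos\theta^\star,\pm\sin\theta^\star)^T$ is feasible. It violates (2), which would force $Q_1^\star$ and $Q_2^\star$ to be parallel.

Thus even boundedness of $\rho^{(r)}\epsilon^{(r)}$ is insufficient. Related failures of inexact penalty methods on convex problems appear in [12].

### C. Nonnegativity Constraints

Let $K=2$, and let each $h_i$ be the indicator function of the entrywise nonnegative matrices. Its subdifferential is the normal cone, whose elements are entrywise nonpositive. Take

$$X_1=I_3,\qquad X_2=\frac13\begin{bmatrix}2&-1\\-1&2\\2&2\end{bmatrix},\qquad Q_1^{(0)}=[e_1\ \ e_2],\qquad Q_2^{(0)}=I_2,$$

with parameters satisfying (A2) and Lemma 3. Both views have orthonormal columns and $\|R\|\le\gamma<1$. So limit points exist, and all of them satisfy the rank condition.

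Call a matrix *invariant* if it is unchanged by swapping its first two rows and its first two columns. The data and the starting point are invariant, and every update preserves invariance. Hence any limit point has

$$Q_1^\star=\begin{bmatrix}a&b\\b&a\\d&d\end{bmatrix},\qquad a,b,d\ge0 .$$

Suppose that it is a KKT point. Orthogonality of the columns gives $2ab+d^2=0$, so $d=0$. Also, $Q_2^\star$ is nonnegative and orthogonal, hence a permutation matrix. The third row of (2) for $i=1$ now requires a subgradient with third row $(4/3,4/3)$, which is impossible. So no limit point is a KKT point.

## VI. CONCLUSION

The limit points of `PDD-GCCA` can be analyzed with the two relations of Lemma 1 and the inversion of a $K\times K$ matrix. With scaled tolerances, loss of rank is the only obstruction to the KKT conditions, and a restart rule or a suitable initialization prevents it. The examples show that the scaling, the rank condition and a restriction on the regularizers are all needed. The growth-or-boundedness clause of (A1) is needed only for Step 1, and we do not know whether it can be removed for arbitrary locally Lipschitz regularizers.

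## APPENDIX A
## PROOF OF LEMMA 3

*Descent.* Put $\tau=\rho+I-1$. Comparing $Q_i$ with $\hat Q_i$ in (5a) gives

$$h_i(Q_i)+\big\langle\nabla_i(\hat Q,\hat G),Q_i-\hat Q_i\big\rangle+\frac1{2\alpha}\|Q_i-\hat Q_i\|^2\le h_i(\hat Q_i).$$

For fixed $G$, the smooth part of $\mathcal L$ is a sum of quadratics in the separate $Q_i$, with Hessians $\tau X_i^TX_i$. By (10), step (5a) therefore lowers $\mathcal L$ by at least $\delta\|Q-\hat Q\|^2$, where $\delta>0$ is fixed within a call.

For fixed $Q$, we have $\mathcal L=\text{const}-\sum_i\langle W_i,G_i\rangle$. Also $\langle W_i,G_i\rangle\le\mathrm{Tr}\,\Sigma_i$, with equality at $G_i=U_iV_i^T$. So step (5b) does not increase $\mathcal L$.

*The residual bound.* Define

$$\Phi=\sqrt{2\mathcal L/\rho}=\big(2F/\rho+\|R+Y/\rho\|^2\big)^{1/2},\qquad\Psi=\Phi+\|Y\|/\rho .$$

Initially $\Psi=\sqrt{2F_0/\rho^{(0)}}$. It then changes as follows.

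- A sweep does not increase $\Psi$.
- A dual step shifts $Y/\rho$ by $R$. By the triangle inequality, each term of $\Psi$ grows by at most $\sqrt{\eta^{(r)}}$.
- A penalty step multiplies $F/\rho$ and $Y/\rho$ by $c$. The second term falls by $(1-c)\|Y\|/\rho$, and $\Phi$ grows by at most that amount.

Hence $\Psi\le\gamma$ at all times. Since $F\ge0$, we get $\|R\|\le\Psi\le\gamma$.

*Rank and termination.* After any sweep,

$$W_i-\tau G_i=\sum_{j\ne i}(X_jQ_j-G_i)+\rho\,(R_i+Y_i/\rho).$$

The Cauchy-Schwarz inequality gives $\|W_i-\tau G_i\|^2\le2\tau\mathcal L=\tau\rho\,\Phi^2\le\tau^2\gamma^2$. So $W_i/\tau$ lies within distance $\gamma<1$ of the matrices with orthonormal columns. This region is a compact set of rank-$K$ matrices. On it, the map $W\mapsto W(W^TW)^{-1/2}$, which sends $W_i/\tau$ to $G_i$, is uniformly continuous.

Suppose that a call never terminates. Descent and $\mathcal L\ge0$ give $Q-\hat Q\to0$ along its sweeps. The differences of successive $W_i$ then tend to zero, and so $G-\hat G\to0$. Thus (6) is eventually met, a contradiction. ∎

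## REFERENCES

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, pp. 433–451, 1971.

[3] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Hong, "Structured SUMCOR multiview canonical correlation analysis for large-scale data," arXiv:1804.08806. Statements and numbering refer to the April 2018 version.

[4] Q. Shi and M. Hong, "Penalty dual decomposition method for nonsmooth nonconvex optimization—Part I: Algorithms and convergence analysis," arXiv:1712.04767, 2017.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[6] Z. Lu and Y. Zhang, "Sparse approximation via penalty decomposition methods," arXiv:1205.2334, 2012.

[7] B. Gao, X. Liu, and Y.-X. Yuan, "Parallelizable algorithms for optimization problems with orthogonality constraints," arXiv:1810.03930, 2018.

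[8] W. Chen, H. Ji, and Y. You, "An augmented Lagrangian method for $\ell_1$-regularized optimization problems with orthogonality constraints," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[9] H. Zhu, X. Zhang, D. Chu, and L.-Z. Liao, "Nonconvex and nonsmooth optimization with generalized orthogonality constraints: An approximate augmented Lagrangian method," *J. Sci. Comput.*, vol. 72, 2017.

[10] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[11] A. De Marchi, X. Jia, C. Kanzow, and P. Mehlitz, "Constrained composite optimization and augmented Lagrangian methods," arXiv:2203.05276, 2022.

[12] H. Li, C. Fang, and Z. Lin, "Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization," arXiv:1711.10802, 2017.
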